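# Stochastic Programming with Bounded Costs: Empirical Optimal Values Attain the Distribution-Free Minimax Exponent

Claude

*Autonomous unpublished manuscript*

We compare the optimal value of the empirical approximation (sample average approximation) of a stochastic program with every other way of using a sample. The program is arbitrary, for instance two-stage mixed-integer, except that the cost of each decision varies by at most one across scenarios. Competing confidence intervals must be valid for every distribution on the scenario set. Suppose such intervals have length at most $Kn^{-a}$ for all sample sizes $n$, where $K\ge1$. We prove that the mean error of the empirical optimal value is then at most $C_aK(\log(2n)/n)^a$ if $0<a<1/2$, and at most $CK\log^2(2n)/\sqrt n$ if $a=1/2$. The constants do not depend on the program, and the logarithm in the first bound cannot be improved. If length $\varepsilon$ is attained at a single sample size $n$, the empirical approximation reaches error $O(\varepsilon)$ with $O(n\log(2n)/\varepsilon+\varepsilon^{-2})$ scenarios. The first term cannot be reduced in general, even for two-stage integer programs.

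*Key words:* stochastic programming; mixed-integer optimization; sample average approximation; confidence interval; minimax rate; moment matching; resampling

*MSC2020 subject classification:* Primary: 90C15; secondary: 90C11, 62C20, 62G15

## 1. Introduction.

The optimal value $v(P)$ of a stochastic program depends on a probability distribution $P$ that is often accessible only through a sample. The usual remedy is to solve the program for the empirical measure $P_n$ and to build a confidence interval around $v(P_n)$. This estimate is optimistic on average, and for large programs its bias can far exceed its standard deviation. One would therefore like to know whether the bias reflects a lack of information in the data or a defect of the method.

The error of $v(P_n)$ itself is well studied. Kleywegt et al. [9] treat finite decision sets. Eichhorn and Römisch [4] prove a limit theorem for two-stage mixed-integer programs under an arbitrary distribution on a bounded polyhedron. They derive asymptotic confidence intervals by bootstrapping, by an extended bootstrap, and by subsampling, and they close by pointing to the possibility of other methods. Finite-sample confidence bounds are given by Guigues et al. [5], rates for discontinuous integrands by Nguyen et al. [15], and sample complexities for classes of integer problems by Cheng et al. [3]. Limitations of the empirical approximation in convex and linear problems are studied by Jiang and Pananjady [7] and Yang and Yuan [23]. For *solutions*, the method can fail completely on programs that other methods solve at rate $n^{-1/2}$ (Shalev-Shwartz et al. [19]).

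In this paper, we show that no such failure occurs for *optimal values*, provided that costs are bounded and, as in [4], nothing is known about $P$ except the set of possible scenarios. Theorem 5.1 states that, for each individual program, every polynomial rate achieved by uniformly valid confidence intervals is achieved by $v(P_n)$ up to logarithms. No convexity, continuity, uniqueness, or entropy condition is needed. The constants are independent of the program, so the theorem also controls the dependence on dimension when the rate is $n^{-1/2}$, as it is in [4]. Theorem 4.1 makes a comparison at one sample size and near one distribution. It holds for all functionals that are Lipschitz in total variation.

The general comparisons known to us lose a power of $n$. They rest on the fact that $n$ draws from $P_N$ rarely repeat an observation when $N\gg n^2$, which turns a rate $n^{-a}$ into $N^{-a/2}$. A related argument in [19, Lemma 20] shows that $v(P_N)$ converges whenever the program can be solved from samples.

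Sharper comparisons are known for special functionals. Valiant [21] gives a canonical test for symmetric continuous properties of discrete distributions. For entropy, support size, and other additive functionals, optimal estimators with $n$ observations perform roughly like empirical ones with $n\log n$; see Valiant and Valiant [20], Jiao et al. [8], Wu and Yang [22], and Hao and Orlitsky [6]. Empirical transport costs and certain integral probability metrics are nearly minimax by results of Liang [12], Niles-Weed and Rigollet [16], and Manole and Niles-Weed [14]. These works are the closest to ours, and each uses the specific structure of its functionals.

We borrow several of their tools. These are moment matching (see also Lepski et al. [11] and Raskhodnikova et al. [18]), Poissonization, Chebyshev polynomials [22], and the random placement of atoms [16]. Our first step uses them to make a perturbation of $P_N$ indistinguishable from a perturbation of $P$, for arbitrary $P$. That alone still loses a power in the rate. The second step uses the concavity of $v$ to double the remaining perturbation and repeat the comparison at a smaller sample size. The resulting recursion resembles those in inverse theorems of approximation theory (Berens and Lorentz [1]).

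The framework is fixed in §2, and the perturbations are constructed in §3. The two comparison theorems are proven in §§4 and 5. The examples in §6 show to what extent they are sharp.

## 2. Framework.

Let $X$ and $\Xi$ be nonempty Borel subsets of Polish spaces, and let $\mathcal P(\Xi)$ be the set of all probability distributions on $\Xi$. We study
$$v(P):=\inf\{Pf_x: x\in X\},\qquad Pf_x:=\int_\Xi f_x(\xi)\,dP(\xi),\tag{1}$$
under the following assumptions:

(i) the map $(x,\xi)\mapsto f_x(\xi)\in\mathbb R$ is Borel and bounded below;

(ii) $|f_x(\xi)-f_x(\xi')|\le1$ for all $x\in X$ and $\xi,\xi'\in\Xi$.

We call such a program *normalized*. The main example is the two-stage mixed-integer program with
$$f_x(\xi)=c'x+\min\{q'y+\bar q'\bar y:\ Wy+\overline W\bar y=h(\xi)-T(\xi)x,\ y\in\mathbb Z_+^{\hat m},\ \bar y\in\mathbb R_+^{\bar m}\}.\tag{2}$$
Under the assumptions of Eichhorn and Römisch [4], these integrands are uniformly bounded [4, Lemma 3.1]. Hence (ii) holds after a change of the cost unit.

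Let $d(P,Q):=\sup_A|P(A)-Q(A)|$. A universally measurable functional $\psi:\mathcal P(\Xi)\to\mathbb R$ is called *Lipschitz* if $|\psi(P)-\psi(Q)|\le d(P,Q)$. Infima of jointly Borel functions are universally measurable, so $v$ is Lipschitz. Formula (1) also defines $v$ on finite signed measures of total mass one, where it is finite and concave.

**Definition 2.1.** Let $I_n$ be an interval computed from $n$ independent observations and possibly an independent randomization. It is *honest* for $\psi$ if, under every $Q\in\mathcal P(\Xi)$, it contains $\psi(Q)$ with probability at least $3/4$. It is *$\ell$-short at $Q$* if, under $Q$, its length is at most $\ell$ with probability at least $3/4$. We set
$$\ell_n:=\inf\{\ell:\ \text{some honest } I_n\text{ is $\ell$-short at every }Q\},\qquad e_n:=\sup_P E|\psi(P_n)-\psi(P)|,$$
and $\ell_0:=1$. Unless stated otherwise, $\psi=v$.

Intervals of any higher confidence level are honest in this sense. An estimator with worst-case mean absolute error $r$ gives $\ell_n\le8r$ by Markov's inequality. In particular,
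$$\ell_n\le 8e_n.\tag{3}$$
Both $\ell_n$ and $e_n$ are at most one. Our aim is to reverse (3).

Changing one of $N$ observations changes $\psi(P_N)$ by at most $1/N$. The bounded differences inequalities (Boucheron et al. [2, Corollary 3.2 and Theorem 6.2]) therefore give
$$\operatorname{Var}\psi(P_N)\le\frac1{4N},\qquad \mathbb P\big(\pm(\psi(P_N)-E\psi(P_N))>t\big)\le e^{-2Nt^2}.\tag{4}$$
Since $0\le v(P)-Ev(P_N)\le e_N$, the interval
$$[\,v(P_N)-z_N,\ v(P_N)+e_N+z_N\,],\qquad z_N:=\sqrt{\log(2/\alpha)/(2N)},\tag{5}$$
covers $v(P)$ with probability at least $1-\alpha$ for every $P$. Thus every bound on $e_N$ yields an empirical confidence interval of corresponding length.

Throughout, $c$ and $C$ denote positive universal constants. A subscript indicates dependence on a parameter.

## 3. Random reweighting of scenarios.

We begin with a form of the classical method of two mixtures. For a random distribution $Q$, let $EQ^{\otimes n}$ be the law of $n$ observations obtained by first drawing $Q$ and then sampling from it.

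**Lemma 3.1.** *Let $I_n$ be honest for $\psi$, and let $Q,Q'$ be random distributions with $d(EQ^{\otimes n},EQ'^{\otimes n})\le1/10$. Let $y,y'\in\mathbb R$ and $r,r'\ge0$. Suppose that each of the events*
$$\{|\psi(Q)-y|\le r\},\qquad \{|\psi(Q')-y'|\le r'\text{ and $I_n$ is $\ell$-short at }Q'\}$$
*has probability at least $0.95$. Then $|y-y'|\le\ell+r+r'$.*

*Proof.* Let $A$ be the event that $I_n$ meets $[y-r,y+r]$. Let $A'$ be the event that $I_n$ meets $[y'-r',y'+r']$ and has length at most $\ell$. Under the second mixture, $A$ has probability at least $0.95\cdot\frac34-0.1$, and $A'$ has probability at least $0.95\cdot\frac12$. These numbers add up to more than one, so the events intersect. □

Fix $P\in\mathcal P(\Xi)$. A *design* is a finite nonnegative measure $\nu$ with finite support in $(0,\infty)$. Its moments are $m_j(\nu):=\int w^j\,d\nu(w)$. Let $(w_i,\zeta_i)_i$ be a Poisson process with intensity $\nu\otimes P$. Thus the $w_i$ are random weights, and the $\zeta_i$ are independent scenarios drawn from $P$. If $m_1(\nu)\le1$, we define
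$$\mu_\nu:=(1-m_1(\nu))P+\sum_iw_i\delta_{\zeta_i},\qquad S_\nu:=\mu_\nu(\Xi),\qquad Q_\nu:=\mu_\nu/S_\nu,$$
with $Q_\nu:=P$ if $S_\nu=0$. Note that $ES_\nu=1$ and $\operatorname{Var}S_\nu=m_2(\nu)$.

**Definition 3.1.** For $n\ge1$, let $L_n:=\lceil\log(40000n)\rceil$ and $U_n:=L_n/(1600n)$. Two designs are *$n$-equivalent* if they coincide on $(U_n,\infty)$ and have the same moments of orders $2,\dots,L_n$.

The first moments need not agree. Hence one of two equivalent designs may put all its mass on finitely many scenarios while the other leaves $P$ almost intact.

**Lemma 3.2.** *Let $\nu,\nu'$ be $n$-equivalent, with first moments at most $1$ and second moments at most $1/100$. Then $d(EQ_\nu^{\otimes n},EQ_{\nu'}^{\otimes n})\le1/10$.*

*Proof.* Put $s:=100n$, $L:=L_n$, and $U:=U_n$. Given $\mu_\nu$, let $\Pi$ be a Poisson counting measure on $\Xi$ with intensity $s\mu_\nu$. Define $\Pi'$ in the same way from $\nu'$.

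(a) Mark each $(w_i,\zeta_i)$ with the number of points it contributes to $\Pi$, which is Poisson with mean $sw_i$. By the marking theorem, $\Pi$ has the law of $\sum_{k\ge1}k\Pi_k$. Here the $\Pi_k$ are independent Poisson processes with intensities $\lambda_kP$, where
$$\lambda_k=s(1-m_1(\nu))1_{\{k=1\}}+\int e^{-sw}\frac{(sw)^k}{k!}\,d\nu(w)
=s1_{\{k=1\}}+\sum_{j\ge\max(k,2)}\frac{(-1)^{j-k}s^jm_j(\nu)}{k!\,(j-k)!}.$$
The first moment has cancelled. The difference $|m_j(\nu)-m_j(\nu')|$ vanishes for $2\le j\le L$. For $j>L$ it is at most $U^{j-1}$, because the designs differ only on $(0,U]$. Using $2sU=L/8$, $i!\ge(i/e)^i$, and $e^2<8$, we get
$$\sum_k|\lambda_k-\lambda_k'|\le\sum_{j>L}\frac{(2s)^jU^{j-1}}{j!}\le2s\sum_{i\ge L}\frac{(L/8)^i}{i!}\le 2s\sum_{i\ge L}e^{-i}\le4se^{-L}\le0.01.$$
Couple the two families of processes through common parts of intensities $\min(\lambda_k,\lambda_k')P$. This shows that the laws of $\Pi$ and $\Pi'$ are at distance at most $0.01$.

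(b) The number of points of $\Pi$, counted with multiplicity, has mean $s$ and variance $s+s^2m_2(\nu)$. By Chebyshev's inequality it is less than $n$ with probability at most $0.02/0.99^2<0.03$.

Given $\mu_\nu$ and this number, the points in uniformly random order are independent with law $Q_\nu$. Retain the first $n$ of them, and return a fixed vector if there are fewer than $n$. The law of the result is within $0.03$ of $EQ_\nu^{\otimes n}$. The same operation applies to $\Pi'$, so the distance in question is at most $0.03+0.01+0.03$. □

The next lemma removes all small weights from a design, at the price of a slight increase in its second moment. Let $c_0:=10^{-6}$.

**Lemma 3.3.** *Let $0<\eta\le1$ and $u>0$ satisfy $un\log(2n)\le c_0\eta$. For every design $\nu$ there are designs $\nu^-,\nu^+$ supported in $[u,\infty)$ such that $\nu+\nu^-$ and $\nu^+$ are $n$-equivalent and*
$$m_2(\nu^-)\le\eta\,m_2(\nu),\qquad m_2(\nu^+)\le(1+\eta)m_2(\nu),\qquad m_1(\nu^\pm)\le m_2(\nu^\pm)/u.$$

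*Proof.* Write $L=L_n$ and $U=U_n$. Since $L\le17\log(2n)$, the hypothesis gives $U\ge5L^2u/\eta$.

Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$, and put $G(y):=\mathcal T_L(1-2(y-u)/(U-u))$. There are nodes $u=y_0<\dots<y_L=U$ with $G(y_k)=(-1)^k$. Let $p_0,\dots,p_L$ be their Lagrange polynomials.

For $0<w<u$, the sign of $p_k(w)$ is $(-1)^k$. With $z:=(u-w)/(U-u)\le\eta/(4L^2)$, we obtain
$$\sum_k|p_k(w)|=G(w)=\cosh\big(2L\operatorname{arsinh}\sqrt z\big)\le\cosh\sqrt\eta\le1+\eta.$$
Since $\sum_kp_k(w)=1$, the negative parts satisfy $\sum_kp_k(w)^-\le\eta$. Define
$$\sigma^\pm:=\sum_{k=0}^L y_k^{-2}\Big(\int_{(0,u)}w^2p_k(w)^\pm\,d\nu(w)\Big)\delta_{y_k},\qquad \nu^-:=\sigma^-,\qquad \nu^+:=\nu|_{[u,\infty)}+\sigma^+.$$
For $2\le j\le L$, interpolation of $w^{j-2}$ gives $m_j(\sigma^+)-m_j(\sigma^-)=\int_{(0,u)}w^j\,d\nu$. Nothing has changed on $(U,\infty)$, so $\nu+\nu^-$ and $\nu^+$ are $n$-equivalent.

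The first asserted inequality follows from the bound on the negative parts. The second follows from the equality of second moments, and the third from the location of the supports. □

We apply this to the design that imitates an empirical measure.

**Corollary 3.1.** *Let $0<\kappa\le1/2$ and $M\ge2n\log(2n)/(c_0\kappa)$. There are $n$-equivalent designs $\nu^{\rm e},\nu^{\rm p}$ with second moments at most $2/M\le1/100$ such that:*

(i) *$m_1(\nu^{\rm e})=1$, the support of $\nu^{\rm e}$ lies in $[1/M,\infty)$, and $\nu^{\rm e}(\{1/M\})=\lambda M$ with $1-\kappa/2\le\lambda\le1$;*

(ii) *$m_1(\nu^{\rm p})\le\kappa$.*

*Proof.* Use Lemma 3.3 with $\nu=M\delta_{1/M}$, $\eta=1$, and $u=2/(\kappa M)$. Then $m_1(\nu^-)\le\kappa/2$ and $m_1(\nu^+)\le\kappa$. Set $\lambda:=1/(1+m_1(\nu^-))$, $\nu^{\rm e}:=\lambda(\nu+\nu^-)$, and $\nu^{\rm p}:=\lambda\nu^+$. □

## 4. Comparison theorem for a fixed sample size.

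The first design in Corollary 3.1 produces a distribution close to an empirical measure of $P$. The second produces one close to $P$ itself. An honest interval has to account for both.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\psi$ be Lipschitz, $P\in\mathcal P(\Xi)$, and $0<\varepsilon\le1$. Suppose that an honest interval $I_n$ is $\ell$-short at every $Q$ with $d(P,Q)\le\varepsilon$. Then*
$$E|\psi(P_N)-\psi(P)|\le\ell+\varepsilon+\frac{41}{\sqrt N}\qquad\text{for all }N\ge\frac{Cn\log(2n)}{\varepsilon}.$$

*Proof.* Take $C=120/c_0$, and apply Corollary 3.1 with $M=N$ and $\kappa=\varepsilon/60$.

(a) Let $Q':=Q_{\nu^{\rm p}}$. Its normalizing mass is at least $1/2$, so $d(Q',P)\le2\sum_iw_i$. The right-hand side has mean at most $2\kappa$. With probability at least $0.95$ we therefore have $d(Q',P)\le40\kappa\le\varepsilon$. In that case $|\psi(Q')-\psi(P)|\le40\kappa$, and $I_n$ is $\ell$-short at $Q'$.

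(b) Let $Q:=Q_{\nu^{\rm e}}$ and $\mu:=\mu_{\nu^{\rm e}}$. The number $Y$ of weights equal to $1/N$ is Poisson with mean $\lambda N$. The sum $H$ of the other weights has mean $1-\lambda\le\kappa/2$. Realize the scenarios of weight $1/N$ as the first $Y$ terms of an independent sequence with law $P$. Let the first $N$ terms of the same sequence define $P_N$.

Write $\|\cdot\|$ for the variation norm, which equals $2d$ on differences of distributions. Then
$$\|\mu-P_N\|\le R:=|Y-N|/N+H,\qquad \|Q-\mu\|=|1-\mu(\Xi)|\le R.$$
Hence $d(Q,P_N)\le R$, where $ER\le\kappa+N^{-1/2}$. Together with (4), this gives
$$E|\psi(Q)-E\psi(P_N)|\le\kappa+2N^{-1/2}.$$
Thus $|\psi(Q)-E\psi(P_N)|\le20\kappa+40N^{-1/2}$ with probability at least $0.95$.

(c) Lemmas 3.1 and 3.2 now give $|E\psi(P_N)-\psi(P)|\le\ell+60\kappa+40N^{-1/2}$. Another use of (4) completes the proof. □

**Corollary 4.1.** *For every Lipschitz functional and all $n,N\ge1$,*
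$$e_N\le\ell_n+C\Big(\frac{n\log(2n)}N+\frac1{\sqrt N}\Big).\tag{6}$$

*Proof.* Take $\varepsilon=Cn\log(2n)/N$ in Theorem 4.1. If this exceeds one, the claim is trivial. □

In particular, if $\ell_n\le\varepsilon$ for a normalized program, the interval (5) has length at most $3\varepsilon$ once
$$N\ge C\big(n\log(2n)/\varepsilon+\log(2/\alpha)/\varepsilon^2\big).$$

## 5. Comparison theorem for the rates.

If $\ell_n$ is of order $n^{-a}$, optimizing (6) gives only the exponent $a/(1+a)$. For general Lipschitz functionals this loss can occur (§6.3). For optimal values it does not.

### 5.1. Main result.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Consider a normalized program, and let $N\ge1$, $K\ge1$, and $0<a\le1/2$. If*
$$\ell_n\le Kn^{-a}\qquad\text{for all }1\le n\le N/\log(2N),$$
*then*
$$e_N\le\begin{cases}\dfrac{CK}{(1-2a)^{3/2}}\Big(\dfrac{\log(2N)}N\Big)^{a},&a<1/2,\\[3mm] \dfrac{CK\log^2(2N)}{\sqrt N},&a=1/2.\end{cases}\tag{7}$$

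For the proof we extend the notion of bias to arbitrary designs. With $P$ fixed, put
$$Z_\nu:=\sum_iw_i(\delta_{\zeta_i}-P),\qquad \beta(\nu):=v(P)-Ev(P+Z_\nu).$$
The measure $P+Z_\nu$ may be signed, but it has total mass one. Let $D\nu$ denote the image of $\nu$ under $w\mapsto2w$.

**Lemma 5.1.** *For all designs $\nu,\nu'$ the following statements hold.*

(i) *$\beta(\nu)\le m_1(\nu)$ and $\beta(\nu)\le\beta(\nu+\nu')$.*

(ii) *$\beta(\nu)\le\frac12\beta(D\nu)$.*

(iii) *If $m_1(\nu)\le1$, then $E|v(Q_\nu)-v(P)+\beta(\nu)|\le2\sqrt{m_2(\nu)}$.*

(iv) *Under the hypotheses of Lemma 3.2, $|\beta(\nu)-\beta(\nu')|\le\ell_n+80\sqrt{m_2(\nu)}$.*

*Proof.* (i) The first claim follows from $|Z_\nu f_x|\le\sum_iw_i$. For the second, write $Z_{\nu+\nu'}$ as an independent sum $Z_\nu+Z_{\nu'}$. We have $EZ_{\nu'}f_x=0$ for every $x$, so
$$E[v(P+Z_\nu+Z_{\nu'})\mid Z_\nu]\le v(P+Z_\nu).$$

(ii) The measure $Z_{D\nu}$ has the law of $2Z_\nu$. By concavity, $v(P+Z_\nu)\ge\frac12v(P)+\frac12v(P+2Z_\nu)$.

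(iii) For a square-integrable function $F$ of a Poisson process $\Pi$ with intensity $\Lambda$, the Poincaré inequality states that
$$\operatorname{Var}F(\Pi)\le E\int(F(\Pi+\delta_z)-F(\Pi))^2\,d\Lambda(z)$$
(Last and Penrose [10, Theorem 18.7]). Adding a point $(w,\zeta)$ changes $v(P+Z_\nu)$ by at most $w$. Thus $\operatorname{Var}v(P+Z_\nu)\le m_2(\nu)$. Moreover,
$$P+Z_\nu-Q_\nu=(S_\nu-1)(Q_\nu-P).$$
Hence $E|v(P+Z_\nu)-v(Q_\nu)|\le E|S_\nu-1|\le\sqrt{m_2(\nu)}$. Add the two estimates.

(iv) Apply Lemma 3.1 to $Q_\nu$ and $Q_{\nu'}$ with $y=v(P)-\beta(\nu)$, $y'=v(P)-\beta(\nu')$, and $r=r'=40\sqrt{m_2(\nu)}$. For every $\ell>\ell_n$, its hypotheses follow from Lemma 3.2, part (iii), and Markov's inequality. □

*Proof of Theorem 5.1.* Fix $P$ and write $b:=v(P)-Ev(P_N)\ge0$. By (4), it suffices to prove (7) for $b$. Let $\eta\in(0,1]$, to be chosen at the end, and set
$$t_j:=\frac4N(4+4\eta)^j,\qquad h_j:=\frac{8t_j\log(2N)}{c_0\eta},\qquad n_j:=\lfloor1/h_j\rfloor\qquad(j\ge0).$$
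Then $n_j\le\min\{N,N/\log(2N)\}$. Let $J$ be the first index with $n_J=0$. We have $J\le1+\log_4N\le2\log(2N)$, and
$$8t_j\,n_j\log(2n_j)\le c_0\eta,\qquad t_j\le c_0\qquad(j<J).\tag{8}$$
We claim that
$$b\le2\sum_{j=0}^J2^{-j}\ell_{n_j}+200\sum_{j=0}^{J-1}2^{-j}\sqrt{t_j}.\tag{9}$$
If $J=0$, this follows from $b\le1=\ell_0$. Parts (a) and (b) prove it for $J\ge1$, and part (c) evaluates the sums.

(a) *Passage from $P_N$ to a design.* By (8), Corollary 3.1 applies with $n=n_0$, $M=N/2$, and $\kappa=1/2$. Both designs have second moment at most $t_0$.

The number of weights generated by $\nu^{\rm e}$ is Poisson with mean at most $N/2$. By Chebyshev's inequality, it exceeds $N$ with probability at most $2/N$. It vanishes with probability at most $\operatorname{Var}S_{\nu^{\rm e}}\le4/N$.

Condition on the weights, and suppose that their number lies between $1$ and $N$. After adding zero weights we can write $Q_{\nu^{\rm e}}=\sum_{i=1}^Np_i\delta_{\xi_i}$, with independent $\xi_i\sim P$. Permuting the $p_i$ does not change the law of this measure, and the average over all permutations is $P_N$. By concavity, the conditional mean of $v(Q_{\nu^{\rm e}})$ is at most $Ev(P_N)$. Since $v$ varies by at most one on $\mathcal P(\Xi)$, it follows that
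$$Ev(Q_{\nu^{\rm e}})\le Ev(P_N)+6/N.$$
Lemma 5.1(iii) yields $b\le\beta(\nu^{\rm e})+5\sqrt{t_0}$. With $\nu_0:=\nu^{\rm p}$, Lemma 5.1(iv) then gives
$$b\le\beta(\nu_0)+\ell_{n_0}+85\sqrt{t_0},\qquad m_1(\nu_0)\le\tfrac12,\qquad m_2(\nu_0)\le t_0.\tag{10}$$

(b) *Doubling.* Let $j<J$, and suppose that $m_1(\nu_j)\le1/2$ and $m_2(\nu_j)\le t_j$. By (8), Lemma 3.3 applies to $\nu_j$ with $n=n_j$ and $u=8t_j$. It provides designs with
$$m_1(\nu^-)\le\tfrac18,\qquad m_1(\nu^+)\le\tfrac14,\qquad m_2(\nu_j+\nu^-)=m_2(\nu^+)\le(1+\eta)t_j\le\tfrac1{100}.$$
Thus $\nu_j+\nu^-$ and $\nu^+$ satisfy the hypotheses of Lemma 3.2.

Set $\nu_{j+1}:=D\nu^+$. Then $m_1(\nu_{j+1})\le1/2$ and $m_2(\nu_{j+1})\le t_{j+1}$, so the construction can continue. Parts (i), (iv), and (ii) of Lemma 5.1 give, in this order,
$$\beta(\nu_j)\le\beta(\nu_j+\nu^-)\le\beta(\nu^+)+\ell_{n_j}+80\sqrt{2t_j}\le\tfrac12\beta(\nu_{j+1})+\ell_{n_j}+114\sqrt{t_j}.$$
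At the last index, $\beta(\nu_J)\le1/2\le\ell_{n_J}$. Iterating and inserting the result in (10) proves (9).

(c) *Summation.* For $j<J$ we have $n_j\ge1/(2h_j)$ and $t_j\le h_j\le1$. Hence $\ell_{n_j}\le2Kh_j^a$ and $\sqrt{t_j}\le h_j^a$. Also $\ell_{n_J}=1\le Kh_J^a$, because $h_J>1$. Therefore (9) gives
$$b\le CK\Big(\frac{\log(2N)}{\eta N}\Big)^a\sum_{j=0}^Jr^j,\qquad r:=2^{2a-1}(1+\eta)^a.$$
If $a<1/2$, choose $\eta=1-2a$. Then $r\le\exp(-\eta\log2+\eta/2)\le e^{-\eta/6}$, so the sum is at most $7/\eta$. Since $\eta^{-a}\le\eta^{-1/2}$, the first bound in (7) follows.

If $a=1/2$, choose $\eta=1/(2\log(2N))$. Then $r^j\le e^{1/2}$ for $j\le J$, so the sum is at most $C\log(2N)$. This gives the second bound. □

### 5.2. Exponents and lower bounds.

**Corollary 5.1.** *Consider a normalized program whose optimal value is not constant on $\mathcal P(\Xi)$.*

(i) *The empirical optimal value attains the minimax exponent:*
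$$\sup\{a\ge0: e_n=O(n^{-a})\}=\sup\{a\ge0:\ell_n=O(n^{-a})\}\le\tfrac12.$$

(ii) *If $0<a<1/2$ and $\limsup_NN^ae_N>0$, then $\limsup_n(n\log n)^a\ell_n>0$.*

*Proof.* (i) Choose $P,P'$ with $v(P)\ne v(P')$. The Lipschitz function $s\mapsto v((1-s)P+sP')$ has a nonzero derivative at some $s_0\in(0,1)$. For small fixed $\delta>0$, the $n$-fold products of the mixtures at $s_0$ and $s_0+\delta/\sqrt n$ are within $1/10$ of each other, as the corresponding Bernoulli samples are. Lemma 3.1 gives $\liminf\sqrt n\,\ell_n>0$. The equality now follows from (3) and Theorem 5.1.

(ii) Suppose that $\ell_n=o((n\log n)^{-a})$, and fix $a'\in(a,1/2)$. Then
$$K_N:=1+\max_{1\le n\le N/\log(2N)}n^{a'}\ell_n=o\big((N/\log N)^{a'}N^{-a}\big).$$
Theorem 5.1 with $a'$ and $K_N$ gives $e_N=o(N^{-a})$, a contradiction. □

### 5.3. Certifying a decision.

The interval (5) requires a bound on $e_N$. The approach of Mak et al. [13] avoids this by evaluating a candidate decision on fresh data. The next result shows that this approach certifies the worst-case polynomial rate of any solution method, up to logarithms. Empirical solutions need not be good for this to hold.

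**Corollary 5.2.** *Consider a normalized program, and let $K\ge1$ and $0<a\le1/2$. Suppose that measurable, possibly randomized, rules $\hat x_n$ based on $n$ observations satisfy*
$$E[Pf_{\hat x_n}]-v(P)\le Kn^{-a}\qquad\text{for all $n$ and $P$.}$$
*Then (7) holds with a larger universal constant. Let $P_N'$ be the empirical measure of an independent sample. The interval*
$$[\,v(P_N)-z_N,\ P_N'f_{\hat x_N}+z_N\,]$$
*contains both $v(P)$ and $Pf_{\hat x_N}$ with probability at least $1-\alpha$. Its expected length is at most $e_N+2KN^{-a}+2z_N$.*

*Proof.* For $n\ge2$, apply the rule to $\lfloor n/2\rfloor$ observations and evaluate its decision on the rest. This estimates $v(P)$ with mean absolute error at most $3Kn^{-a}$. Thus $\ell_n\le24Kn^{-a}$ for all $n\ge1$, and Theorem 5.1 applies.

By (4), each endpoint fails with probability at most $\alpha/2$. The length bound follows from the triangle inequality and $E|P'_Nf_{\hat x_N}-Pf_{\hat x_N}|\le1/(2\sqrt N)$. □

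The interval uses neither $K$ nor $a$.

## 6. Examples.

All our examples are built from one family of purchasing problems. Its estimator is of the polynomial type used for unseen species by Orlitsky et al. [17] and Wu and Yang [22].

Let $\tau\ge2$ and $k:=\lceil(\log_2\tau)/30\rceil$. The Laguerre polynomials $\mathcal L_j(y)=\sum_i\binom ji(-y)^i/i!$ are orthonormal for $e^{-y}\,dy$ on $(0,\infty)$. Hence
$$\rho(y):=e^{-y}G(y)^2,\qquad G:=k^{-1/2}\sum_{j<k}\mathcal L_j,$$
is a probability density. For a distribution $P=(p_i)$ on $\mathbb N$, define
$$v_\tau(P):=\sum_i\int_0^\infty\min\{p_i,y/\tau\}\,\rho(y)\,dy\in[0,1].$$
In each price class $y$, item $i$ can be bought in advance at price $y/\tau$, or at price one after it has been demanded. Formally, $v_\tau$ is the optimal value of the normalized program
$$f_x(i)=\sum_l\int_0^{x_l}\frac y\tau\,\rho(y)\,dy+\int_{x_i}^\infty\rho(y)\,dy,$$
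where $x$ ranges over the finitely supported nonnegative rational sequences.

**Lemma 6.1.** (i) *For $s\ge\tau$, a sample whose size is Poisson with mean $s$ admits an unbiased estimator of $v_\tau(P)$ with standard deviation at most $91\tau^{-1/3}(\tau/s)^{1/2}$.*

(ii) *If $P$ is uniform on $M$ points, then $v_\tau(P)\to1$ as $M\to\infty$.*

(iii) *If $Q$ is supported on at most $N$ points, then $v_\tau(Q)\le1-\frac1{24}\min\{1,k\tau/N\}$.*

The proof is in the appendix. We also use the following observation. For $n\ge16$, a Poisson variable with mean $n/2$ exceeds $n$ with probability at most $1/8$. Hence an estimator based on a sample of this Poisson size, with root mean square error at most $r$ for all $P$, gives
$$\ell_n\le6r.\tag{11}$$

### 6.1. Sharpness for a fixed sample size.

**Proposition 6.1.** *For all $n,N\ge1$ there is a normalized program of the form (2), with finite $X$ and $\Xi$, such that $\ell_n\le Cn^{-1/3}$ and, for some $P$,*
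$$v(Q)\le v(P)-c\min\{1,n\log(2n)/N\}$$
*for every $Q$ supported on at most $N$ points.*

*Proof.* Let $\tau:=\max\{2,n/2\}$ and $\Delta:=\frac1{24}\min\{1,k\tau/N\}$. Choose $M$ so large that the uniform distribution $P$ on $M$ points has $v_\tau(P)\ge1-\Delta/4$. Identify these points with the unit vectors of $\mathbb R^M$, and let $\Xi$ consist of them.

Approximate $\rho$ in Wasserstein distance by a finitely supported distribution $\sum_j\rho_j\delta_{y_j}$. For binary variables $x_{ij}$, set
$$f_x(\xi):=\sum_{i,j}\frac{\rho_jy_j}\tau x_{ij}+\min\Big\{\sum_j\rho_ju_j:\ u_j-\bar u_j=1-\sum_i\xi_ix_{ij},\ u_j\in\mathbb Z_+,\ \bar u_j\ge0\Big\}.$$
This program is normalized, and its optimal value at $Q=(q_i)$ is $v(Q)=\sum_{i,j}\rho_j\min\{q_i,y_j/\tau\}$. For a sufficiently fine approximation, $|v-v_\tau|\le\min\{\Delta/8,n^{-1/3}\}$ on $\mathcal P(\Xi)$.

Lemma 6.1(iii) then gives $v(Q)\le v(P)-\Delta/2$ for the stated $Q$, and $k\tau\ge cn\log(2n)$. The bound on $\ell_n$ follows from Lemma 6.1(i) and (11) if $n\ge16$, and it is trivial otherwise. □

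For large $n$ and $n\log(2n)\le N\le n^{4/3}$, the term $n\log(2n)/N$ dominates the right-hand side of (6) in this example. Thus (6) is sharp in this range, up to a constant.

**Remark 6.1.** Resampling does not remove this term. Add a decision with constant cost $\gamma\in\{v(P)-\Delta/2,\,v(P)\}$. The optimal value becomes $\min\{v,\gamma\}$, and $\ell_n$ does not increase. The two programs have the same optimal value at every reweighting of $N$ observations, but their values at $P$ differ by $\Delta/2$.

Suppose a method uses $N$ observations in total and accesses the program only through such optimal values. If it is honest for both programs, its interval has length at least $\Delta/2$ with probability at least $1/2$ under $P$. The bootstrap, the extended bootstrap, and the subsampling procedure of [4] all access the program in this way.

### 6.2. Sharpness of the logarithm.

**Proposition 6.2.** *For every $a\in(0,1/2)$ there is a normalized program with countable $X$ and $\Xi$ such that, for all $n,N\ge1$,*
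$$\ell_n\le C_an^{-a},\qquad e_N\ge c_a(\log(2N)/N)^a.$$

*Proof.* Let $v:=(2^a-1)\sum_{j\ge1}2^{-ja}v_{2^j}$. The coefficients add up to one. This is the optimal value of a normalized program with a separate decision for each $j$, of which only finitely many are nonzero.

Let $n\ge16$. From one sample of Poisson size with mean $n/2$, estimate the terms with $2^j\le n/2$ by Lemma 6.1(i), and omit the others. By Minkowski's inequality, the root mean square error is at most
$$C\sum_{2^j\le n/2}2^{-ja}(2^j/n)^{1/2}+\sum_{2^j>n/2}2^{-ja}\le C_an^{-a}.$$
Together with (11), this proves the first bound.

For the second, take the smallest $\tau=2^j$, $j\ge1$, with $k\tau\ge N$. Then $\tau\le CN/\log(2N)$. Let $P$ be uniform on $M$ points, and let $M\to\infty$. By Lemma 6.1, the bias of $v_\tau(P_N)$ is at least $1/24-o(1)$. All other terms have nonnegative bias. Hence $e_N\ge(2^a-1)\tau^{-a}/24$. □

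The same estimates apply to the single program $\tau^{-1/2}v_\tau$, with $\tau$ chosen as above. They show that the factor $\log^2(2N)$ in (7) cannot be replaced by $o(\sqrt{\log N})$. The exact power of the logarithm at $a=1/2$ is not determined here.

### 6.3. A functional that is not concave.

Let $0<a\le1/3$ and $\psi:=\min\{1-v_\tau,\tau^{-a}\}$. This functional is Lipschitz. It satisfies $\ell_n\le Cn^{-a}$ for all $n$, with $C$ independent of $\tau$. For $n<16\tau$ this follows from $0\le\psi\le\tau^{-a}$, and for larger $n$ from Lemma 6.1(i) and (11).

At $N=\lfloor\tau^{1+a}\rfloor$, however, Lemma 6.1(ii) and (iii) give
$$e_N\ge\tau^{-a}/24\ge cN^{-a/(1+a)}.$$
Thus Theorem 5.1 does not extend to all Lipschitz functionals.

## 7. Conclusions.

For every stochastic program with bounded costs, the empirical optimal value has the same worst-case convergence exponent as the shortest distribution-free confidence intervals. A bound $Kn^{-a}$ for such intervals carries over to the empirical approximation with only a logarithmic loss, which is sharp for $a<1/2$. At a single sample size $n$ and accuracy $\varepsilon$, another method can save at most a factor of order $\log(2n)/\varepsilon$, apart from the $O(\varepsilon^{-2})$ observations that control ordinary fluctuations. Two-stage integer programs exhibit a saving of this order. Lower bounds for all methods can therefore be obtained by analyzing the bias of the sample average approximation alone.

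The proofs use validity under distributions with atoms. They do not restrict methods that rely on a known parametric form or a smooth density. They also make no claim about the quality of empirical solutions, and the numerical constants have not been optimized.

## Appendix: Proofs.

*Proof of Lemma 6.1.* Put $\Phi(z):=\int_0^\infty\min\{z,y\}\rho(y)\,dy$, so that $v_\tau(P)=\tau^{-1}\sum_i\Phi(\tau p_i)$.

(i) We have $\Phi(z)=R(0)-e^{-z}R(z)$ with the polynomial
$$R(z):=\int_0^\infty ue^{-u}G(z+u)^2\,du=\sum_jr_j\frac{z^j}{j!}.$$
If $Y$ is Poisson with mean $z$, it follows that $E(r_0-r_Y)=\Phi(z)$.

For a polynomial $\sum_ia_iy^i/i!$, use the norm $\sum_i|a_i|$. Then $\|\mathcal L_j\|=2^j$ and $\|G\|\le2^k$. Write $G^2=\sum_{i\le2k-2}g_iy^i/i!$. The binomial coefficients arising in this product are at most $4^k$, so $\sum_i|g_i|\le16^k$. Termwise integration gives
$$r_j=\sum_{i\ge j}(i-j+1)g_i,\qquad |r_j|\le2k\,16^k\le32^k.$$

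In a sample of Poisson size with mean $\tau$, the counts $Y_i$ of the items are independent and Poisson with means $\tau p_i$. Thus $\tau^{-1}\sum_i(r_0-r_{Y_i})$ is unbiased for $v_\tau(P)$. Its terms vanish when $Y_i=0$, so its variance is at most
$$\frac{4\cdot1024^k}{\tau^2}\sum_i\mathbb P(Y_i\ge1)\le\frac{4\cdot1024^k}\tau\le4096\,\tau^{-2/3}.$$
A sample of Poisson size with mean $s\ge\tau$ can be split at random to give $\lfloor s/\tau\rfloor\ge s/(2\tau)$ independent samples of this kind. Averaging their estimates proves (i).

(ii) Here $v_\tau(P)=\Phi(z)/z$ with $z=\tau/M$. This tends to one by dominated convergence.

(iii) For $0\le y\le1/(3k)$ and $j<k$, we have $|\mathcal L_j(y)-1|\le e^{jy}-1<0.4$. Hence $\rho(y)\ge0.36e^{-1/3}k\ge k/4$ on this interval. Since $\Phi$ is concave and $\Phi(0)=0$, we have $v_\tau(Q)\le\Phi(z)/z$ with $z=\tau/N$. Finally,
$$1-\frac{\Phi(z)}z=\int_0^z\Big(1-\frac yz\Big)\rho(y)\,dy\ge\frac k8\min\Big\{\frac z2,\frac1{3k}\Big\}\ge\frac1{24}\min\{1,kz\}.\qquad\square$$
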